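# Between BIBO and LILO stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when $L^r$ input-output stability of a system node with input space $U$ and output space $Y$ forces $L^p$ input-output stability. For infinite-dimensional Banach spaces and $p\notin\{2,r\}$, this happens exactly when $q(Y)<p<r$ or $r<p<q(U^*)'$, where $q(\cdot)$ is the cotype index. Outside this range there are counterexamples with an exponentially stable self-adjoint semigroup on $\ell^2$. The exponent $p=2$ involves both spaces at once, and we settle it for a class of spaces that includes all Lebesgue spaces.

## 1. Introduction

Input-output stability of a linear system depends on the norm in which signals are measured. The supremum norm leads to bounded-input-bounded-output (BIBO) stability, studied for system nodes in [15]. The $L^1$-norm leads to LILO stability, which Schwenninger and Wierzba [14] identified as the dual notion. This paper concerns the scale of $L^p$-stability notions that joins the two.

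For a finite-dimensional system
$$\dot x=Ax+Bu,\qquad y=Cx+Du,$$
the exponent is irrelevant, since each of these notions amounts to integrability of $Ce^{tA}B$. If only the input space $U$ and the output space $Y$ are finite-dimensional, BIBO and LILO stability still imply $L^p$-stability for every $p$ [14, Rem. 4.3]. The reason is that the impulse response is then a measure of bounded variation. For general $U$ and $Y$ such a measure need not exist [2, Ex. 2.2], and the two notions differ [14, Rem. 5.6].

This raises a question: *for which $p$ must a BIBO stable system be $L^p$-stable?* More generally, when does $L^r$-stability imply $L^p$-stability? For Hilbert spaces, boundedness of the transfer function and interpolation give all $p$ between $r$ and $2$, compare [18]. That argument rests on Plancherel's theorem and does not extend to Banach spaces.

We show that the answer is governed by cotype. For infinite-dimensional $U,Y$ and $p\notin\{2,r\}$, the implication holds for all system nodes if and only if
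$$q(Y)<p<r\qquad\text{or}\qquad r<p<q(U^*)',$$
see Theorem 6.1. Lowering the exponent thus depends only on $Y$, and raising it only on $U$. For instance, a BIBO stable system with outputs in $L^4(0,1)$ is $L^p$-stable for every $p>4$, but it need not be $L^4$-stable, even with scalar inputs. The exponent $p=2$ is exceptional. For $U=\ell^a$ and $Y=\ell^2$, BIBO stability implies $L^2$-stability exactly when $a\ge2$ (Corollary 6.3).

We also find a substitute for the missing measure of bounded variation. If $Y$ has finite cotype, one scalar measure dominates all outputs of a BIBO stable system pointwise (Proposition 3.3).

Extrapolation in $p$ for operator-valued convolutions is usually obtained from a regularity condition on the kernel [3]. We assume none. Rozendaal and Veraar [12] proved $L^p$–$L^q$ multiplier theorems from type and cotype without smoothness. For equal exponents, their Theorem 1.1 combined with [4] gives the implication for $p=2$ and $1<r<\infty$ when $U$ has type 2 and $Y$ has cotype 2. For input-to-state maps, $L^\infty$-estimates improve to Orlicz estimates, but in general to no $L^p$-estimate [1].

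Our positive results adapt the classical scheme of factorising an operator and averaging over translations, associated with Stein, Nikishin and Maurey ([17], [6, Ch. VI]). They rely on two factorisation theorems of Pisier. One of the endpoint counterexamples borrows from Zafran's multipliers of weak type [19].

### 1.1. Notation

Banach spaces are complex and non-zero, and $p'$ is the exponent conjugate to $p$. We write $\ell^p_N$ for $\mathbb C^N$ with the $p$-norm. Functions on intervals are extended by zero, and constants $c$ may change from line to line.

A space $Z$ has *cotype* $q\in[2,\infty)$ with constant $K$ if
$$\Big(\sum_i\|z_i\|^q\Big)^{1/q}\le K\,\mathbb E\Big\|\sum_i\varepsilon_iz_i\Big\|$$
for all finite families in $Z$, where the $\varepsilon_i$ are independent random signs. The infimum of these $q$ is $q(Z)$, with $\inf\emptyset=\infty$. For a measure $\mu$ we put
$$\|f\|_{q,1,\mu}=\int_0^\infty\mu(\|f\|>\lambda)^{1/q}\,d\lambda .$$
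If $\mu$ has mass at most one and $q<p<\infty$, Chebyshev's inequality gives
$$\|f\|_{q,1,\mu}\le \tfrac{p}{p-q}\|f\|_{L^p(\mu)}.\tag{1}$$

## 2. System nodes and $L^p$-stability

We use the setting of [14, 16]. A system node $\Sigma=\Sigma(A,B,C,\mathbf G)$ on $(U,X,Y)$ consists of the generator $A$ of a $C_0$-semigroup $\mathbb T$ on $X$, operators $B\in\mathcal L(U,X_{-1})$ and $C\in\mathcal L(X_1,Y)$, and an $\mathcal L(U,Y)$-valued function $\mathbf G$ satisfying
$$\mathbf G(z)-\mathbf G(\beta)=C\big[(z-A)^{-1}-(\beta-A)^{-1}\big]B\tag{2}$$
to the right of the growth bound. Whenever $Ax+Bv\in X$, one sets
$$C\&D\begin{bmatrix}x\\ v\end{bmatrix}=C\big[x-(\beta-A)^{-1}Bv\big]+\mathbf G(\beta)v.$$

The initial state is always zero. An input $u\in L^1_{\rm loc}([0,\infty),U)$ produces the state $x(t)=\int_0^t\mathbb T_{-1}(t-s)Bu(s)\,ds$. Its output is the distribution $y=(Fu)''$, where
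$$(Fu)(t)=C\&D\int_0^t(t-s)\begin{bmatrix}x(s)\\ u(s)\end{bmatrix}ds.$$
The function $Fu$ is continuous, $F$ commutes with right shifts, and
$$\sup_{0\le t\le\tau}\|(Fu)(t)\|\le c_\tau\|u\|_{L^1(0,\tau)},\tag{3}$$
see [16, Lem. 4.7.9] and the proof of [2, Lem. 2.6]. For $u\in C_c^\infty((0,\infty),U)$ the output is the continuous function $\mathcal Du:=F(u'')$.

**Definition 2.1.** Let $1\le p\le\infty$. The node $\Sigma$ is *$L^p$-stable* if there is $c<\infty$ such that every $u\in L^p_{\rm loc}([0,\infty),U)$ has an output $y\in L^p_{\rm loc}([0,\infty),Y)$ with
$$\|y\|_{L^p(0,\tau)}\le c\|u\|_{L^p(0,\tau)}\qquad(\tau>0).\tag{4}$$
The *gain* $\gamma_p(\Sigma)\in[0,\infty]$ is the best constant in (4) for inputs in $C_c^\infty((0,\infty),U)$.

The cases $p=1$ and $p=\infty$ are the $L^1$-LILO and $L^\infty$-BIBO stability of [14]. Finiteness of $\gamma_\infty(\Sigma)$ is $C^\infty$-BIBO stability.

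By a *kernel* we mean a locally Bochner integrable function $k:[0,\infty)\to\mathcal L(U,Y)$. Its gain $\gamma_p(k)$ is the supremum over $\tau>0$ of the norms of $u\mapsto k*u$ from $L^p((0,\tau),U)$ to $L^p((0,\tau),Y)$. These norms can be computed on $C_c^\infty((0,\tau),U)$. This follows by density if $p<\infty$, and by bounded almost everywhere approximation if $p=\infty$.

With $k^*(t)=k(t)^*$, Fubini's theorem gives
$$\int_0^\tau\langle (k*u)(t),g(\tau-t)\rangle\,dt=\int_0^\tau\langle u(t),(k^**g)(\tau-t)\rangle\,dt.$$
Since $L^p(Z)$ and $L^{p'}(Z^*)$ norm each other for every Banach space $Z$, we obtain
$$\gamma_p(k)=\gamma_{p'}(k^*)\qquad(1\le p\le\infty).\tag{5}$$

The next lemma reduces estimates for nodes to estimates for kernels. It lets us use (5) even when the dual node does not exist. For $p=1$, part (a) is [14, Prop. 5.1].

**Lemma 2.2.** *Let $\Sigma$ be a system node.*

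(a) *If $p<\infty$ and $\gamma_p(\Sigma)<\infty$, then $\Sigma$ is $L^p$-stable with constant $\gamma_p(\Sigma)$.*

(b) *There are kernels $k_n$ such that $\gamma_p(\Sigma)=\sup_n\gamma_p(k_n)$ for all $p\in[1,\infty]$.*

*Proof.* (a) Approximate $u$ in $L^p(0,\tau)$ by functions $u_n\in C_c^\infty((0,\tau),U)$. The outputs $\mathcal Du_n$ form a Cauchy sequence in $L^p(0,\tau)$. By (3) they converge to $(Fu)''$ as distributions on $(0,\tau)$, which identifies their limit.

(b) Choose non-negative $\rho_n\in C_c^\infty(0,1/n)$ with integral one, and set $k_n(t)v=\mathcal D(\rho_nv)(t)$. By (3) and shift invariance, $k_n(t)$ is bounded and
$$\|k_n(t)-k_n(t-\sigma)\|\le c_\tau\|\rho_n''-\rho_n''(\cdot-\sigma)\|_{L^1}\qquad(0\le\sigma\le t\le\tau).$$
So $k_n$ is norm continuous.

Let $u\in C_c^\infty((0,\infty),U)$. Applying $F$ to the $L^1$-valued integral $(\rho_n*u)''=\int\rho_n''(\cdot-s)u(s)\,ds$ yields $\mathcal D(\rho_n*u)=k_n*u$. Hence $\gamma_p(k_n)\le\gamma_p(\Sigma)$. Moreover $\rho_n*u''\to u''$ in $L^1$, so $k_n*u\to\mathcal Du$ locally uniformly by (3). This gives the reverse inequality. ∎

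## 3. Domination by a scalar measure

Let $\Omega\subset\mathbb R$ be an interval and $\Omega^+$ its one-point compactification. We use the following theorem of Pisier ([10], see also [5, Thm. 10.9]). Suppose that an operator $S$ from $C(\Omega^+)$ into a Banach space satisfies
$$\Big(\sum_i\|S\phi_i\|^q\Big)^{1/q}\le M\Big\|\sum_i|\phi_i|\Big\|_\infty\tag{6}$$
for all finite families. Then there is a probability measure $\mu$ on $\Omega^+$ with $\|S\phi\|\le c_qM\|\phi\|_{q,1,\mu}$ for all $\phi$.

**Lemma 3.1.** *Let $Z$ have cotype $q$ with constant $K$, and let $T\in\mathcal L(C_0(\Omega,U),Z)$. There is a measure $\mu$ on $\Omega$ of mass at most one such that*
$$\|Tf\|\le c_qK\|T\|\,\|f\|_{q,1,\mu}\qquad(f\in C_0(\Omega,U)).$$

*Proof.* Define $S:C(\Omega^+)\to\mathcal L(C_0(\Omega,U),Z)$ by $(S\phi)f=T(\phi f)$. If $\|f_i\|_\infty\le1$, then
$$\Big(\sum_i\|T(\phi_if_i)\|^q\Big)^{1/q}\le K\,\mathbb E\Big\|T\sum_i\varepsilon_i\phi_if_i\Big\|\le K\|T\|\Big\|\sum_i|\phi_i|\Big\|_\infty.$$
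Thus (6) holds with $M=K\|T\|$. Let $\mu$ be the resulting measure. Given $f$ and $\delta>0$, put $\phi=\|f(\cdot)\|+\delta$. Then
$$\|Tf\|=\|(S\phi)(f/\phi)\|\le c_qK\|T\|\big(\delta+\|f\|_{q,1,\mu}\big).$$
Let $\delta\to0$ and restrict $\mu$ to $\Omega$. ∎

For the exponent 2 we need a variant with a hypothesis on $U$.

**Lemma 3.2.** *Let $U^*$ have cotype 2 with constant $K$, and put $E=C_0(\Omega,U)$. Then $E^*$ has cotype 2 with constant $K$. For every bounded operator $R$ from $E$ into a Hilbert space, there is a measure $\mu$ on $\Omega$ of mass at most one with*
$$\|Rf\|\le K\|R\|\,\|f\|_{L^2(\mu)}\qquad(f\in E).$$

*Proof.* Take finitely many $f_j\in E$ and $\nu_j\in E^*$, and set $M=\sup_t(\sum_j\|f_j(t)\|^2)^{1/2}$. We claim that
$$\sum_j|\langle f_j,\nu_j\rangle|\le KM\,\mathbb E\Big\|\sum_j\varepsilon_j\nu_j\Big\|.\tag{7}$$
Using a partition of unity, approximate all $f_j$ uniformly by finite sums $\tilde f_j=\sum_i\phi_if_j(t_i)$, where $0\le\phi_i\in C_c(\Omega)$ and $\sum_i\phi_i\le1$. For $\nu\in E^*$ define $\nu^i\in U^*$ by $\langle v,\nu^i\rangle=\langle\phi_iv,\nu\rangle$. Then $\sum_i\|\nu^i\|\le\|\nu\|$, and so
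$$\sum_j|\langle\tilde f_j,\nu_j\rangle|\le M\sum_i\Big(\sum_j\|\nu_j^i\|^2\Big)^{1/2}\le KM\,\mathbb E\sum_i\Big\|\sum_j\varepsilon_j\nu_j^i\Big\|\le KM\,\mathbb E\Big\|\sum_j\varepsilon_j\nu_j\Big\|.$$
This proves (7). Since $M^2\le\sum_j\|f_j\|_\infty^2$, the assertion about $E^*$ follows.

Now choose $\nu_j=(R\,\cdot\mid Rf_j)$. The expectation in (7) is at most $\|R\|(\sum_j\|Rf_j\|^2)^{1/2}$, whence $\sum_j\|Rf_j\|^2\le K^2\|R\|^2M^2$. The functions
$$\sum_j\big(K^2\|R\|^2\|f_j(\cdot)\|^2-\|Rf_j\|^2\big)$$
therefore form a convex cone in $C(\Omega^+,\mathbb R)$ that misses the open cone of strictly negative functions. As in the proof of Pietsch's theorem, separating these cones gives a probability measure against which all the displayed functions have non-negative integral. Its restriction to $\Omega$ is the required measure. ∎

Lemma 3.1 applies directly to BIBO stable systems.

**Proposition 3.3.** *Let $\Sigma$ be $C^\infty$-BIBO stable and let $Y$ have cotype $q$. There is a measure $\mu$ on $[0,\infty)$ of mass at most one with the following property. For $q<p<\infty$, the output of every $u\in L^p_{\rm loc}([0,\infty),U)$ is a function satisfying*
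$$\|y(t)\|\le c\,\gamma_\infty(\Sigma)\Big(\int_{[0,t]}\|u(t-s)\|^p\,d\mu(s)\Big)^{1/p}\tag{8}$$
*for almost every $t$, where $c$ depends only on $p$, $q$ and $Y$.*

*Proof.* For $f\in C_c^\infty(\mathbb R,U)$, choose $t>0$ to the right of the support of $f$ and set $Tf=\mathcal D(f(t-\cdot))(t)$. By shift invariance this does not depend on $t$, and $\|Tf\|\le\gamma_\infty(\Sigma)\sup_{s\ge0}\|f(s)\|$. Hence $T$ induces a bounded operator on $C_0([0,\infty),U)$, and $\mathcal Du(t)=T(u(t-\cdot))$ for $u\in C_c^\infty((0,\infty),U)$.

Lemma 3.1 and (1) give (8) for these inputs. By Fubini's theorem, the right-hand side of (8) is a sublinear map of $u$ that is bounded on $L^p(0,\tau)$, uniformly in $\tau$. So $\Sigma$ is $L^p$-stable by Lemma 2.2(a), and (8) extends to all inputs by density. ∎

**Remark 3.4.** By (8), $C^\infty$-BIBO and $L^\infty$-BIBO stability coincide when $Y$ has finite cotype, for instance when $Y=L^1$. Arora and Wierzba proved this for reflexive $Y$ and showed that it fails in general [2, Thm. 2.8, Ex. 2.4].

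## 4. Extrapolation of stability

For finite $r$, point evaluation of the output need not be bounded. We instead factorise the input-output map on a whole interval and remove the resulting measure by averaging.

**Lemma 4.1.** *Let $Y$ have cotype $q$, let $q\le r\le\infty$, and let $k$ be a kernel with $\gamma_r(k)<\infty$. If $E\subset(0,\tau)$ is measurable and $u$ is strongly measurable with $\|u(\cdot)\|\le\mathbf 1_E$, then*
$$\|k*u\|_{L^q(0,\tau)}\le c\,\gamma_r(k)|E|^{1/q},$$
*where $c$ depends only on $q$ and $Y$.*

*Proof.* The function $u$ is an almost everywhere limit of continuous functions bounded by one and compactly supported in any given open set containing $E$. By dominated convergence and outer regularity, we may therefore assume that $E$ is open and $u\in C_c(E,U)$.

Let $\Omega=(0,2\tau)$. By Fubini's theorem and Kahane's inequality, $L^q(\Omega,Y)$ has cotype $q$ with a constant independent of $\tau$. By Hölder's inequality, the operator
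$$T:C_0(\Omega,U)\to L^q(\Omega,Y),\qquad Tf=k*f,$$
has norm at most $(2\tau)^{1/q}\gamma_r(k)$. Let $\mu$ be its measure from Lemma 3.1. For $0<\sigma<\tau$, shift invariance gives
$$\|k*u\|_{L^q(0,\tau)}^q\le\|T(u(\cdot-\sigma))\|^q\le c\,\tau\,\gamma_r(k)^q\mu(E+\sigma).$$
Average over $\sigma\in(0,\tau)$ and use $\int_0^\tau\mu(E+\sigma)\,d\sigma\le|E|$. ∎

**Theorem 4.2.** *Let $p,r\in[1,\infty]$, and assume one of the following:*

1. $q(Y)<p<r$;
2. $r<p<q(U^*)'$;
3. *$p=2$, both $U^*$ and $Y$ have cotype 2, and $U$ or $Y$ has the approximation property.*

*Then there is $c=c(p,r,U,Y)$ such that every system node with input space $U$ and output space $Y$ satisfies*
$$\gamma_p(\Sigma)\le c\,\gamma_r(\Sigma).$$
*In particular, every such node that is $L^r$-stable is $L^p$-stable.*

*Proof.* In each case $p<\infty$. By Lemma 2.2 it suffices to prove the inequality for a kernel $k$ with $\gamma_r(k)<\infty$. Fix $\tau>0$.

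*Case 1.* Choose $q(Y)<q_0<p<q_1<r$. For a strongly measurable $w:(0,\tau)\to U$ with $\|w\|_\infty\le1$, consider the sublinear operator $\phi\mapsto\|k*(\phi w)\|$ on scalar functions. By Lemma 4.1 it is of restricted type $(q_i,q_i)$ for $i=0,1$, with constants $c\gamma_r(k)$. The Marcinkiewicz theorem for restricted types [7, Thm. 1.4.19] bounds it on $L^p(0,\tau)$ by $c\gamma_r(k)$, independently of $w$ and $\tau$. Every input has the form $u=\|u(\cdot)\|\,w$, so the inequality follows.

*Case 2.* Here $q(U^*)<p'<r'$. Apply Case 1 to $k^*$ and use (5).

*Case 3.* Let $\Omega=(0,2\tau)$ and consider
$$T:C_0(\Omega,U)\to L^1(\Omega,Y),\qquad Tf=k*f.$$
Its norm is at most $2\tau\gamma_r(k)$. We use Pisier's abstract Grothendieck theorem [11, Thm. 4.1]. It states that if $E^*$ and $Z$ have cotype 2 and $E$ or $Z$ has the approximation property, then every $T\in\mathcal L(E,Z)$ factors through a Hilbert space as $T=T_2T_1$ with $\|T_1\|\|T_2\|\le c\|T\|$. The constant depends only on the two cotype constants.

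These hypotheses hold uniformly in $\tau$. Indeed, $C_0(\Omega,U)^*$ has cotype 2 by Lemma 3.2, and $L^1(\Omega,Y)$ has cotype 2 by Minkowski's inequality. The approximation property passes from $U$ to $C_0(\Omega,U)$ and from $Y$ to $L^1(\Omega,Y)$.

By local reflexivity, $Y^{**}$ has cotype 2. We can thus apply Lemma 3.2 both to $T_1$ and to the restriction of $T_2^*$ to $C_0(\Omega,Y^*)$. This yields measures $\mu,\nu$ of mass at most one with
$$\Big|\int_\Omega\langle k*f,g\rangle\,dt\Big|\le c\,\tau\,\gamma_r(k)\|f\|_{L^2(\mu)}\|g\|_{L^2(\nu)}.$$
Take $f$ and $g$ continuous with compact support in $(0,\tau)$, and shift both by $\sigma\in(0,\tau)$. The left-hand side does not change. We have
$$\int_0^\tau\|f(\cdot-\sigma)\|_{L^2(\mu)}^2\,d\sigma\le\|f\|_{L^2(0,\tau)}^2,$$
and likewise for $g$ and $\nu$. Averaging over $\sigma$ and using the Cauchy–Schwarz inequality therefore bounds the left-hand side by $c\gamma_r(k)\|f\|_{L^2}\|g\|_{L^2}$. Hence $\gamma_2(k)\le c\gamma_r(k)$. ∎

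## 5. Counterexamples

We first construct examples in discrete time and then assemble them into a system node.

A *filter* from $U$ to $Y$ is a finite sequence $h=(h_0,\dots,h_{N-1})$ of finite-rank operators in $\mathcal L(U,Y)$. It acts by $(h*u)(t)=\sum_jh_ju(t-j)$. We write $\gamma_p(h;U,Y)$, or simply $\gamma_p(h)$, for its norm from $\ell^p(\mathbb Z,U)$ to $\ell^p(\mathbb Z,Y)$. In particular,
$$\gamma_\infty(h)=\sup_{\|v_j\|\le1}\Big\|\sum_jh_jv_j\Big\|.$$
For a periodic input, the ratio of the $\ell^p$-norms of output and input over one period is at most $\gamma_p(h)$. To see this, truncate the input to a large number of periods.

**Lemma 5.1.** *In each of the following cases there are filters of $N\times M$ matrices for which*
$$\frac{\gamma_p(h;\ell^1_M,\ell^\infty_N)}{\gamma_\infty(h;\ell^{s'}_M,\ell^q_N)}$$
*is arbitrarily large:*

(a) *$1\le p<q<\infty$ and $M=1$;*

(b) *$2<p=q<\infty$ and $M=1$;*

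(c) *$p=q=2<s<\infty$ and $M=N$.*

*In (a) and (b) the value of $s$ is immaterial.*

*Proof.* We index coordinates by $\mathbb Z_N=\mathbb Z/N\mathbb Z$.

(a) Take $h_j=e_j$. The denominator is $N^{1/q}$, and a unit impulse shows that the numerator is at least $N^{1/p}$.

(b) Let $N=2^m$. The Rudin–Shapiro polynomial of length $2^l$ has coefficients $\pm1$ and is bounded by $2^{(l+1)/2}$ on the unit circle [13]. For $0\le l<m$, place its coefficients, multiplied by $2^{-l/q'}$, at the points $2^l,\dots,2^{l+1}-1$ of $\mathbb Z_N$. Call the resulting function $\phi_l$ and put
$$\phi=\sum_{l<m}\phi_l,\qquad h_j=N^{-1/q}\big(\phi(i+j)\big)_{i\in\mathbb Z_N}.$$
Note that $\sum_i|\phi(i)|^{q'}=m$.

Let $P$ be the uniform probability on $\mathbb Z_N$. The denominator is the supremum of $\|g\|_{L^q(P)}$ over all scalars $|v_j|\le1$, where $g=\sum_lg_l$ and $g_l(i)=\sum_j\phi_l(i+j)v_j$. The triangle inequality and Plancherel's theorem give
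$$\|g_l\|_\infty\le2^{l/q},\qquad\|g_l\|_{L^2(P)}\le\sqrt2\,2^{l/q-l/2}.$$
Since $q>2$, there is $b=b(q)$ such that for $0\le n\le m$,
$$\Big\|\sum_{l<n}g_l\Big\|_\infty\le b\,2^{n/q},\qquad\Big\|\sum_{l\ge n}g_l\Big\|_{L^2(P)}\le b\,2^{n/q-n/2}.$$
Thus $P(|g|>2b\,2^{n/q})\le2^{-n}$, and $|g|\le b\,2^{m/q}$ everywhere. Summing over these levels yields
$$\|g\|_{L^q(P)}^q\le(2b)^q(1+2m).$$

For the numerator, use the periodic input $u(t)=\operatorname{sgn}\phi(-t)\,|\phi(-t)|^{q'-1}$. Its norm over one period is $m^{1/q}$. The coordinate $i=-t$ of $(h*u)(t)$ equals $N^{-1/q}m$, so the output has norm at least $m$ over one period. The quotient is therefore at least a constant times $m^{1-2/q}$.

(c) Put $a_i=i^{-1/2}$ for $1\le i\le N$, extend this periodically, and define
$$h_je_i=N^{-1/2}a_ie_{i+j}.$$
With $\|a\|_2$ the norm over one period, the periodic input $u(t)=a_te_t$ has output $N^{-1/2}\|a\|_2^2\,e_t$. So the numerator is at least $\|a\|_2\ge\sqrt{\log N}$.

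By duality, the denominator is
$$\sup_{\|z\|_2\le1}\sum_j\|h_j^\top z\|_s=\sup\Big\{\frac1N\sum_j\big\|(a_iw_{i+j})_i\big\|_s:\ w\ge0,\ \sum_lw_l^2\le N\Big\}.$$
Let $\psi(x)=\min(x,x^s)$. Separating the entries of a vector $\xi$ that exceed one in modulus from the others shows that $\|\xi\|_s\le1+\sum_i\psi(|\xi_i|)$. Since $\psi$ is increasing,
$$\sum_{i=1}^N\psi(a_iw_l)\le\int_0^\infty\psi(w_lx^{-1/2})\,dx=\Big(2+\frac2{s-2}\Big)w_l^2.$$
Summing over $l=i+j$ bounds the denominator by $3+2/(s-2)$, independently of $N$. ∎

The superposition of Rudin–Shapiro blocks in (b) follows the idea of [19]. An obstruction related to (c), for operators from $C(K,\ell^1)$ to $\ell^2$ without convolution structure, appears in [9, Thm. 12].

**Proposition 5.2.** *Let $p,r\in[1,\infty]$, and suppose that $\gamma_p(h)/\gamma_r(h)$ is unbounded over the non-zero filters from $U$ to $Y$. Then there is an $L^r$-stable system node on $(U,\ell^2,Y)$ such that:*

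1. *$A$ is self-adjoint with compact resolvent, and $A\le-I$;*
2. *for every fixed $\tau>0$, no finite constant makes (4) hold for all $u\in C_c^\infty((0,\tau),U)$.*

*Proof.* Given a filter $h$, consider the kernel $k=2\sum_jh_j\mathbf 1_{[j,j+1/2]}$. Convolution with $k$ is an average over half a time unit, followed by the action of $h$ on each coset $t+\mathbb Z$. Hence $\gamma_r(k)\le\gamma_r(h)$. Inputs that are constant on the intervals $[j,j+1)$ show that $\gamma_p(k)\ge\gamma_p(h)/2$.

Every gain is a seminorm dominated by $\|k\|_{L^1}$. The functions $e^{-lt}$, $l=1,2,\dots$, span a dense subspace of $L^1(0,\infty)$, by Weierstrass' theorem in the variable $e^{-t}$. Approximating the indicator functions and using that the $h_j$ have finite rank, we obtain kernels
$$k_n(t)=C_ne^{tA_n}B_n,\qquad\gamma_r(k_n)\le2^{-n},\qquad\gamma_p(k_n)>n\qquad(n\ge1).$$
Here $A_n\le-I$ is a real diagonal matrix of some size $d_n$, $B_n\in\mathcal L(U,\mathbb C^{d_n})$ and $C_n\in\mathcal L(\mathbb C^{d_n},Y)$.

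Replacing $(A_n,B_n,C_n)$ by $(\lambda A_n,\lambda^{1/2}B_n,\lambda^{1/2}C_n)$ turns $k_n$ into $\lambda k_n(\lambda\,\cdot)$ and preserves all gains. Taking $\lambda$ large for each $n$, we may assume that
$$A_n\le-nI,\qquad\|A_n^{-1}B_n\|+\|C_nA_n^{-1}\|\le2^{-n},\tag{9}$$
and that there is $u_n\in C_c^\infty((0,1/n),U)$ with
$$\|u_n\|_{L^p}=1,\qquad\|k_n*u_n\|_{L^p(0,1/n)}>n.\tag{10}$$

Let $X$ be the Hilbert sum of the spaces $\mathbb C^{d_n}$ and let $A=\bigoplus_nA_n$. Then property 1 holds. For $\alpha\in\ell^\infty$ define
$$Bv=(B_nv)_n,\qquad Cx=\sum_n\alpha_nC_nx_n,\qquad\mathbf G(0)=-\sum_n\alpha_nC_nA_n^{-1}B_n.$$
By (9), $B\in\mathcal L(U,X_{-1})$ and $C\in\mathcal L(X_1,Y)$. The last series converges in norm, because $-C_nA_n^{-1}B_n=\int_0^\infty k_n$ has norm at most $\gamma_r(k_n)$, as constant inputs on long intervals show. Extending $\mathbf G$ by (2) gives a system node $\Sigma_\alpha$.

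With $\beta=0$ we find $C\&D\left[\begin{smallmatrix}x\\ v\end{smallmatrix}\right]=\sum_n\alpha_nC_nx_n$, and consequently
$$(Fu)(t)=\sum_n\alpha_n\int_0^t(t-s)(k_n*u)(s)\,ds.$$
For $u\in L^r_{\rm loc}$, the series $\sum_n\alpha_nk_n*u$ converges in $L^r_{\rm loc}$ and is therefore the output. So $\Sigma_\alpha$ is $L^r$-stable with constant $\|\alpha\|_\infty$.

Finally, let $\Lambda_n\alpha$ be the output of $\Sigma_\alpha$ for the input $u_n$, restricted to $(0,1/n)$. Smooth inputs have continuous outputs, so $\Lambda_n$ maps $\ell^\infty$ linearly into $L^p((0,1/n),Y)$. It is bounded into $L^1$, and hence into $L^p$ by the closed graph theorem. By (10), $\|\Lambda_n\|>n$. The uniform boundedness principle provides $\alpha$ with $\sup_n\|\Lambda_n\alpha\|_{L^p}=\infty$, and this $\Sigma_\alpha$ has property 2. ∎

## 6. The relation between the stability notions

Fix $U$ and $Y$. We write $r\Rightarrow p$ if every $L^r$-stable system node with these input and output spaces, on any Banach state space, is $L^p$-stable.

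**Theorem 6.1.** *Let $p,r\in[1,\infty]$ be distinct.*

1. *If $p<r$, $p\ne2$ and $\dim Y=\infty$, then $r\Rightarrow p$ if and only if $p>q(Y)$.*
2. *If $p>r$, $p\ne2$ and $\dim U=\infty$, then $r\Rightarrow p$ if and only if $p<q(U^*)'$.*
3. *If $U^*$ and $Y$ have cotype 2 and $U$ or $Y$ has the approximation property, then $r\Rightarrow2$. Conversely, if $U$ and $Y$ are infinite-dimensional and $r\Rightarrow2$ for some $r\ne2$, then $q(U^*)=q(Y)=2$.*

*Each failure asserted here is witnessed by a node with the properties in Proposition 5.2.*

*Proof.* The positive assertions are Theorem 4.2. For the negative ones we verify the hypothesis of Proposition 5.2.

We use the Maurey–Pisier theorem in the following form ([8], [5, Ch. 14]). If $Z$ is infinite-dimensional and $q$ is finite with $2\le q\le q(Z)$, then for every $N$ there is a linear map $J:\mathbb C^N\to Z$ with
$$\|\xi\|_\infty\le\|J\xi\|\le2\|\xi\|_q.\tag{11}$$
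For $N=1$ such a map exists for every $Z$ and $q$.

Suppose that $J_1:\mathbb C^M\to U^*$ and $J_2:\mathbb C^N\to Y$ satisfy (11) with exponents $s$ and $q$, respectively. Let $Q:U\to\mathbb C^M$ be the operator with $Q^*=J_1$. Then $\|Qv\|_{s'}\le2\|v\|$. By the lower bound for $J_1$ and the Hahn–Banach theorem, every $\xi$ has preimages under $Q$ of norm at most $(1+\delta)\|\xi\|_1$ for each $\delta>0$. For a matrix filter $h$, the filter $\tilde h_j=J_2h_jQ$ therefore satisfies
$$\gamma_\theta(h;\ell^1_M,\ell^\infty_N)\le\gamma_\theta(\tilde h;U,Y)\le4\gamma_\theta(h;\ell^{s'}_M,\ell^q_N)\qquad(1\le\theta\le\infty).\tag{12}$$

Let $p<r$ and $\dim Y=\infty$. By (12) and Lemma 5.1, the ratio $\gamma_p/\gamma_\infty$ is unbounded over the filters from $U$ to $Y$ in each of these situations:

- $p<2$, by (a) with $q=2$;
- $2<p\le q(Y)$, by (b);
- $p=2<q(Y)$, by (a) with $2<q<q(Y)$;
- $p=2<q(U^*)$, by (c) with $2<s<q(U^*)$.

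The Riesz–Thorin theorem gives $\gamma_r\le\gamma_p^{p/r}\gamma_\infty^{1-p/r}$. Hence
$$\gamma_p/\gamma_r\ge(\gamma_p/\gamma_\infty)^{1-p/r}$$
is unbounded too. This proves all negative assertions with $p<r$.

For $p>r$, take the filters of Lemma 5.1 for the exponent $p'$ and transpose them. Duality gives
$$\gamma_\theta(h^\top;\ell^{q'}_N,\ell^s_M)=\gamma_{\theta'}(h;\ell^{s'}_M,\ell^q_N),$$
also for $q=s=\infty$. Applying (12) to $h^\top$ thus exchanges the roles of $Y$ and $U^*$ in the list above, and shows that $\gamma_p/\gamma_1$ is unbounded in all the required cases. By the Riesz–Thorin theorem, so is $\gamma_p/\gamma_r$. ∎

For BIBO and LILO stability we obtain statements without any assumption on the dimensions.

**Corollary 6.2.** *Let $U$ and $Y$ be arbitrary Banach spaces.*

1. *We have $\infty\Rightarrow p$ for some $p<\infty$ if and only if $Y$ has finite cotype. We have $\infty\Rightarrow1$ if and only if $\dim Y<\infty$.*
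2. *We have $1\Rightarrow p$ for some $p>1$ if and only if $U^*$ has finite cotype. We have $1\Rightarrow\infty$ if and only if $\dim U<\infty$.*

*Proof.* By interpolation, an implication with $p=2$ yields one with $p\ne2$. Theorem 6.1 thus covers assertion 1 when $\dim Y=\infty$ and assertion 2 when $\dim U=\infty$.

If $Y=\mathbb C$, every kernel satisfies $\gamma_\infty(k)=\int_0^\infty\|k(t)\|\,dt\ge\gamma_p(k)$. Taking coordinates gives $\gamma_p(k)\le c\gamma_\infty(k)$ for finite-dimensional $Y$, with $c$ independent of $p$. By (5), $\gamma_p(k)\le c\gamma_1(k)$ for finite-dimensional $U$. Lemma 2.2 transfers these bounds to (4) for every finite $p$, and letting $p\to\infty$ covers $p=\infty$. ∎

**Corollary 6.3.** *Let $U=L^a$ and $Y=L^b$ be infinite-dimensional Lebesgue spaces with $1\le a,b\le\infty$, and let $p\ne r$. Then $r\Rightarrow p$ if and only if*
$$\max(b,2)<p<r,\qquad\text{or}\qquad r<p<\min(a,2),\qquad\text{or}\qquad b\le p=2\le a.$$

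*Proof.* Lebesgue spaces have the approximation property. Moreover $q(Y)=\max(b,2)$ and $q(U^*)=\max(a',2)$, and these indices are attained when finite [5, Ch. 11]. Apply Theorem 6.1. ∎

## 7. Outlook

Although BIBO and LILO stability differ in infinite dimensions, each still controls a definite part of the $L^p$-scale. The table lists, for several choices of $U=Y$, exactly the exponents $p$ for which $L^p$-stability is guaranteed.

| $U=Y$ | From $L^\infty$-BIBO stability | From LILO stability |
|---|---|---|
| $\mathbb C^n$ | $[1,\infty]$ | $[1,\infty]$ |
| $\ell^1$ | $(2,\infty]$ | $\{1\}$ |
| $\ell^a$, $1<a<2$ | $(2,\infty]$ | $[1,a)$ |
| $\ell^2$ | $[2,\infty]$ | $[1,2]$ |
| $\ell^a$, $2<a<\infty$ | $(a,\infty]$ | $[1,2)$ |
| $\ell^\infty$ | $\{\infty\}$ | $[1,2)$ |

Two questions are not settled here. First, for infinite-dimensional spaces and $p=2$, Theorem 6.1 leaves out the pairs with $q(U^*)=q(Y)=2$ for which one index is not attained or neither space has the approximation property. Second, when exactly one of the two spaces is finite-dimensional, the classification is incomplete at $p=2$. For $1<r<\infty$ it is then also incomplete in the direction governed by the finite-dimensional space.

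## References

1. S. Arora, P. Preußler and F. L. Schwenninger, *ISS and integral ISS coincide for linear systems with bounded inputs*, arXiv:2609.40348, 2026.
2. S. Arora and A. A. Wierzba, *BIBO stability in infinite dimensions: extensions and limitations of finite-dimensional theory*, arXiv:2610.27138, 2026.
3. A. Benedek, A. P. Calderón and R. Panzone, *Convolution operators on Banach space valued functions*, Proc. Nat. Acad. Sci. USA 48 (1962).
4. Ph. Clément and J. Prüss, *An operator-valued transference principle and maximal regularity on vector-valued $L_p$-spaces*, in Evolution Equations and Their Applications in Physical and Life Sciences, Dekker, 2001.
5. J. Diestel, H. Jarchow and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, 1995.
6. J. García-Cuerva and J. L. Rubio de Francia, *Weighted Norm Inequalities and Related Topics*, North-Holland, 1985.
7. L. Grafakos, *Classical Fourier Analysis*, 3rd ed., Springer, 2014.
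8. B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math. 58 (1976).
9. S. J. Montgomery-Smith and P. Saab, *$p$-summing operators on injective tensor products of spaces*, arXiv:math/9201215.
10. G. Pisier, *Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations*, Math. Ann. 276 (1986).
11. G. Pisier, *Factorization of Linear Operators and Geometry of Banach Spaces*, CBMS 60, American Mathematical Society, 1986.
12. J. Rozendaal and M. Veraar, *Fourier multiplier theorems involving type and cotype*, J. Fourier Anal. Appl. 24 (2018).
13. W. Rudin, *Some theorems on Fourier coefficients*, Proc. Amer. Math. Soc. 10 (1959).
14. F. L. Schwenninger and A. A. Wierzba, *A dual notion to BIBO stability*, arXiv preprint, August 2024.
15. F. L. Schwenninger, A. A. Wierzba and H. Zwart, *On BIBO stability of infinite-dimensional linear state-space systems*, SIAM J. Control Optim. 62 (2024).
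16. O. Staffans, *Well-Posed Linear Systems*, Cambridge University Press, 2005.
17. E. M. Stein, *On limits of sequences of operators*, Ann. of Math. 74 (1961).
18. G. Weiss, *Representation of shift-invariant operators on $L^2$ by $H^\infty$ transfer functions: an elementary proof, a generalization to $L^p$, and a counterexample for $L^\infty$*, Math. Control Signals Systems 4 (1991).
19. M. Zafran, *Multiplier transformations of weak type*, Ann. of Math. 101 (1975).
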